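# Sharp neighbor thresholds for local approximation MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local approximation MCMC (LA-MCMC) replaces an expensive log-density in dimension $d$ by a polynomial of degree $p$ fitted to the $k$ nearest past evaluations. Existing guarantees assume that these fits are accurate or well poised, while implementations omit the poisedness check and rely on extra neighbors. We determine how many extra neighbors are needed. We work on a cube, with a class of refinement rules that contains arbitrarily small random perturbations of those in use, and the answer is the same for every rule in the class. The strong law of large numbers requires $\lceil d/(p+1)\rceil-1$ neighbors beyond interpolation, and one more if $d=p+1$. This number also suffices. With fewer, the empirical measure almost surely has a limit point with atoms, for every smooth target that the surrogate does not reproduce exactly. For linear and quadratic surrogates we also find the exact exponent of the mean squared error. The proofs rest on a sharp small-ball estimate for multivariate Vandermonde matrices with random nodes.

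**Keywords:** Markov chain Monte Carlo · local regression · poisedness · random Vandermonde matrices

## 1 Introduction

Surrogate models can make Markov chain Monte Carlo (MCMC) affordable when the target density is expensive. They also carry a particular risk. The sampler exponentiates the surrogate log-density, so one small region of large positive error can hold almost all of the mass. In this paper we find when this happens for local polynomial surrogates, and how it affects the convergence rate.

Conrad et al. (2016, 2018) introduced LA-MCMC, which fits a polynomial to the $k$ nearest evaluations of the target and adds evaluations as the chain runs. Davis, Marzouk, Smith and Pillai (2022) trigger these refinements with a decaying threshold on the neighborhood radius. They bound the mean squared error (MSE) after $T$ steps by $C\log^3T/T$, assuming a deterministic bound on the surrogate error.

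A small radius does not by itself give such a bound. The neighbors must also be *poised*, meaning not too close to the zero set of a polynomial of degree $p$ (Conn et al. 2009). Checking this is costly, and the experiments of Davis et al. run without the check. If $q$ is the number of polynomial coefficients, they regard $k\ge q$ as sufficient in principle and recommend $k=2q$. Conrad et al. (2016) recommend $k=\sqrt d\,q$. This raises a question that does not seem to have been studied: **without a poisedness check, how many neighbors does LA-MCMC need?**

We show that there are two thresholds, both governed by the ratio $d/(p+1)$.

1. The strong law holds when $k-q+1>d/(p+1)$ and fails when $k-q+1<d/(p+1)$. At equality it holds unless $k=q$.
2. Under the schedule of Davis et al., an MSE of $T^{-1+o(1)}$ requires $k-q+1\ge 2+d/(p+1)$. For $p\le2$ this condition is also sufficient.

Between the thresholds the strong law holds, but rare runs dominate the MSE. We also show that the default $k=2q$ is sufficient for both conclusions, and that clipping the surrogate restores the strong law for every $k\ge q$.

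**Other related work.** Sherlock et al. (2017) use weighted averages of neighboring evaluations inside delayed acceptance, so poisedness does not arise there. Stability results for least squares on random nodes usually let the number of nodes in a fit grow; see Cohen et al. (2013) and, for local fits, Tapiro-Moshe et al. (2026). Xu and Shen (2026) show that random nodes can give infinite expected risk in univariate trigonometric reconstruction.

The closest work with fixed $k$ that we know is Holzmann and Meister (2024), extended by Viel et al. (2025). They analyze matching estimators built from the same local fits on independent points, assuming $k\ge2+(2D+1)q$ with $D=d\binom{d+p}{p-1}$. Locating a threshold requires the exact tail exponent of the smallest singular value of the local design matrix. That exponent is $k-q+1$ for Gaussian matrices (see Rudelson and Vershynin 2009). We prove that it remains $k-q+1$ for Vandermonde matrices in the range we need, although it is smaller when $p\ge2$ and $k$ is large.

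**Scope.** We work on a cube, so the Lyapunov weight and tail correction of Davis et al. play no role. We randomize their algorithm in two ways, both of which may be arbitrarily slight. New points have densities bounded above and below, and the radius test is occasionally applied to the proposal (Conrad et al. 2016 also refine at proposals). The unperturbed algorithm is not covered. We consider only schedules that use a sublinear number of evaluations. The failure results are asymptotic, and their constants are not practical.

**Organization of the paper.** Section 2 describes the algorithm, Section 3 states the results, and Section 4 gives examples. Proofs are in Appendix A.

## 2 Local approximation MCMC

The target $\pi$ has density proportional to $e^{\mathcal L}$ on $\mathcal X=[0,1]^d$, with $d\ge2$. Let $\mathcal P$ be the space of polynomials of degree at most $p\ge1$, with the Euclidean norm $\|\cdot\|$ on coefficients. Write
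$$s=p+1,\qquad q=\dim\mathcal P=\binom{d+p}{p},\qquad m=k-q+1\ge1 .$$
Balls $B(x,\rho)$ are closed, and $\mathbb B$ is the unit ball.

### 2.1 Local polynomial approximations

Let $\mathcal S_t$ be the set of points evaluated by the end of step $t$. Let $\Delta_t(x)$ be the distance from $x$ to its $k$th nearest neighbor in $\mathcal S_t$. This function is $1$-Lipschitz in $x$ and nonincreasing in $t$. The surrogate $\widehat{\mathcal L}_t(x)$ is the value at $x$ of the least squares fit to $\mathcal L$ from $\mathcal P$ on those $k$ neighbors. Ties are broken by order of insertion.

We measure poisedness by
$$\sigma(u_1,\dots,u_k)=\min_{R\in\mathcal P,\ \|R\|=1}\ \max_i|R(u_i)|\ \le\ 1 .$$
Suppose $\mathcal L\in C^s(\mathcal X)$, and that $x$ and its neighbors $y_1,\dots,y_k$ lie in $B(z,\rho)$ with $z\in\mathcal X$. Then
$$|\widehat{\mathcal L}_t(x)-\mathcal L(x)|\le \frac{C\rho^s}{\sigma\big((y_1-z)/\rho,\dots,(y_k-z)/\rho\big)} .\tag{1}$$
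To see this, subtract the degree $p$ Taylor polynomial at $z$. The remaining data are $O(\rho^s)$. So are the fitted values, since least squares is an orthogonal projection. The definition of $\sigma$ then bounds the coefficients of the rescaled fit.

The *clipped* surrogate is the projection of $\widehat{\mathcal L}_t(x)$ onto $[\mathcal L(y_1)-1,\mathcal L(y_1)+1]$, where $y_1$ is the nearest neighbor. Truncation of this kind is standard in regression. We use it only in Theorem 1(c).

### 2.2 Sampling and refinement

Fix a proposal density $g$, a number $\omega\in(0,1]$, and radii $r_t$.

**Algorithm 1.** Start from any $X_0\in\mathcal X$, and let $\mathcal S_0$ consist of $k$ independent uniform points. At step $t\ge1$:

1. Draw $Y_t\sim g(X_{t-1},\cdot)$ and an independent $\xi_t\sim\mathrm{Exp}(1)$. Set $X_t=Y_t$ if $Y_t\in\mathcal X$ and $\widehat{\mathcal L}_{t-1}(X_{t-1})-\widehat{\mathcal L}_{t-1}(Y_t)\le\xi_t$. Otherwise set $X_t=X_{t-1}$.
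2. Flip an independent coin with success probability $\omega$. Set $W_t=Y_t$ if it succeeds and $Y_t\in\mathcal X$. Otherwise set $W_t=X_t$.
3. If $\Delta_{t-1}(W_t)>r_t$, put $B_t=B(W_t,\Delta_{t-1}(W_t))$, choose $Z_t\in B_t\cap\mathcal X$, and set $\mathcal S_t=\mathcal S_{t-1}\cup\{Z_t\}$. Otherwise set $\mathcal S_t=\mathcal S_{t-1}$.

Step 1 is the usual Metropolis rule. We write $\hat\pi_T=T^{-1}\sum_{t=1}^T\delta_{X_t}$.

### 2.3 Counting spikes

The following heuristic explains the thresholds. Placing $k$ points on a hypersurface of degree $p$ imposes $m$ conditions, so a neighborhood should have $\sigma\le\epsilon$ with probability about $\epsilon^m$. At resolution $r$ there are about $r^{-d}$ neighborhoods. By (1), the number with error of order $h$ should be about
$$r^{-d}(r^s/h)^m .$$
A spike whose height is a large multiple of $\log T$ captures the chain, so the sign of $ms-d$ should decide convergence. A proof must deal with singular hypersurfaces, which can make degeneracy more likely than this count suggests. It must also deal with the dependence between the evaluated set and the chain.

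## 3 Theoretical results

**Assumption 1** (Target and proposal). We have $\mathcal L\in C^s(\mathcal X)$. On $\mathcal X\times\mathcal X$, the density $g$ is symmetric and bounded above and below by positive constants.

**Assumption 2** (Schedule). The sequence $r_t$ is nonincreasing, and $r_t\sim r_*t^{-\beta}$ with $r_*>0$ and $0<\beta<1/d$.

The number of evaluations is then of order $T^{\beta d}$ (Lemma 4). The schedule of Davis et al. has $\beta=1/(2s)$, which is allowed when $d<2s$.

**Assumption 3** (Refinement rule). There are constants $0<a_-\le a_+$ such that, given everything that precedes it, $Z_t$ has a density on $B_t\cap\mathcal X$ between $a_-/|B_t\cap\mathcal X|$ and $a_+/|B_t\cap\mathcal X|$.

For example, let any rule select $x^*\in B_t\cap\mathcal X$, perhaps to improve poisedness or to fill space. Draw $U$ uniformly from $B_t\cap\mathcal X$. Take $Z_t=U$ with probability $\omega$, and $Z_t=(1-\omega)x^*+\omega U$ otherwise. Under Assumption 3, almost surely any $q$ evaluated points are unisolvent, so the surrogate is well defined.

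The rates involve an exponent $\kappa$, defined by
$$\chi=1+\binom d2,\qquad m_0=\begin{cases}d(d+1)/2,&p=2,\\ \chi/p,&p\ne2,\end{cases}\qquad \kappa=\min\Big\{m,\ m_0+\frac{m-m_0}{p}\Big\}.$$
Note that $\kappa\ge\min(m,m_0)$ and $\kappa\ge m/p$. Since $\chi\ge d$, we also have $m_0\ge\chi/p>d/s$.

**Theorem 1.** *Let Assumptions 1–3 hold, and set*
$$k_*=q-1+\lceil d/s\rceil+\mathbf 1\{d=s\}.$$

*(a) If $k\ge k_*$, then for every bounded measurable $f$ and every $\rho<\min\{1/2,\beta s,\beta s\kappa\}$, almost surely $\hat\pi_T(f)-\pi(f)=O(T^{-\rho})$.*

*(b) If $q\le k<k_*$ and $\mathcal L\notin\mathcal P$, then almost surely the sequence $\hat\pi_T$ has a weak limit point that gives mass at least $1/2$ to a finite set.*

*(c) With the clipped surrogate, the conclusion of (a) holds for every $k\ge q$.*

For the MSE, define
$$\mathcal E(T)=\sup_{|f|\le1}\mathbb E\big[(\hat\pi_T(f)-\pi(f))^2\big],\qquad \zeta(x)=\min\Big\{1,\ \tfrac12\big(x-d/s\big)_+\Big\}.$$

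**Theorem 2.** *Let Assumptions 1–3 hold with $\beta=1/(2s)$, and let $\mathcal L\notin\mathcal P$. Then*
$$T^{-\zeta(m)-o(1)}\le\mathcal E(T)\le T^{-\zeta(\kappa)+o(1)} .$$
*The two exponents agree if $p\le2$, if $m\le m_0$, or if $\kappa\ge2+d/s$.*

The lower bound does not contradict Davis et al. It shows what can happen when their accuracy assumption is not enforced.

Both theorems rely on the following estimate. Let $U_1,\dots,U_k$ be independent and uniform in $\mathbb B$, and set
$$F(\epsilon)=\mathbb P[\sigma(U_1,\dots,U_k)\le\epsilon].$$

**Theorem 3.** *The following bounds hold for $0<\epsilon\le1$.*

*(a) If $m<\chi/p$, and in particular if $m\le d/s$, then $F(\epsilon)\le C\epsilon^m$.*

*(b) For every $\theta<\kappa$, we have $F(\epsilon)\le C_\theta\,\epsilon^\theta$.*

*(c) We have $F(\epsilon)\ge c\,\epsilon^{\min\{m,(k-d)/p\}}$.*

For $p\le2$ we have $\kappa=\min\{m,(k-d)/p\}$, so the exponent is determined for every $k$.

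## 4 Examples

The table lists the smallest sufficient values of $k$ given by Theorems 1 and 2. It covers all linear and quadratic cases in which $d\ge2$ and the schedule of Davis et al. satisfies Assumption 2.

| $p$ | $d$ | $q$ | strong law | $\mathcal E(T)=T^{-1+o(1)}$ |
|---|---|---|---|---|
| 1 | 2 | 3 | 4 | 5 |
| 1 | 3 | 4 | 5 | 7 |
| 2 | 2 | 6 | 6 | 8 |
| 2 | 3 | 10 | 11 | 12 |
| 2 | 4 | 15 | 16 | 18 |
| 2 | 5 | 21 | 22 | 24 |

Take $p=2$ and $d=4$, and let $\mathcal L$ be a Gaussian log-density plus an arbitrarily small smooth bump. With $k=15$, the empirical measure almost surely fails to converge to $\pi$. With $k=16$, the almost sure error is at most $T^{-1/2+o(1)}$, yet $\mathcal E(T)=T^{-1/3+o(1)}$. The MSE exponent rises to $5/6$ at $k=17$ and to $1$ at $k=18$.

The default $k=2q$ is sufficient for every degree. Indeed, $q\ge1+dp$ gives $\kappa\ge(q+1)/p\ge d+2/p>2+d/s$.

## 5 Conclusions

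For the rules considered here, the number of neighbors decides whether LA-MCMC converges without a poisedness check. Careful placement of new points does not move the threshold. A few extra neighbors suffice, and so does clipping, which costs no evaluations. We do not know whether unperturbed deterministic refinement has the same thresholds. The gap in Theorem 2 for $p\ge3$ also remains open.

## A Theoretical results

Constants $c,C>0$ may change from line to line. They do not depend on $T$, on $\epsilon$, or on the test function $|f|\le1$. Let $\mathcal F_t$ be the history through step $t$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(T^{-n})$ for every $n$. Such an event almost surely holds for all large $T$. We use Chernoff's bound in the following form. Suppose that each of $n$ successive trials succeeds with conditional probability at least (at most) $\theta$, and that $n\theta\ge T^c$. Then w.o.p. there are at least $n\theta/2$ (at most $2n\theta$) successes.

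### A.1 Poisedness of random points

Let $\mu_R(\epsilon)$ be the fraction of $\mathbb B$ on which $|R|\le\epsilon$. Let $P\in\mathcal P$ have norm one and vanish at $U_1,\dots,U_{q-1}$. It is almost surely unique up to sign.

**Lemma 1.** $\ \mathbb E[\mu_P(\epsilon)^m]\le F(\epsilon)\le\binom{k}{q-1}\mathbb E[\mu_P(q\epsilon)^m]$.

*Proof.* The lower bound follows by testing $\sigma$ with $P$.

For the upper bound we use the standard maximal volume selection. Among the $k$ rows of the Vandermonde matrix, choose $q-1$ that span the largest volume, and let $R$ be their unit normal. Adjoin any other row $j$ to form a square matrix $V$.

If $\sigma\le\epsilon$, then $\|V^{-1}\|\ge1/(\sqrt q\,\epsilon)$. The $i$th column of $V^{-1}$ has norm equal to the volume spanned by the rows other than $i$, divided by $|\det V|$. The largest column therefore corresponds to row $j$, and its norm is $1/|R(U_j)|$. Hence $|R(U_j)|\le q\epsilon$ for each of the $m$ remaining points. A union bound over the chosen rows completes the proof. ∎

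The next lemma follows Demmel (1988) in bounding a probability of ill-conditioning by the volume of a tube. We use the following theorem of Wongkew (1993). If a real algebraic set in $\mathbb R^n$ has codimension at least $\nu$, then for $\delta\le1$ its $\delta$-neighborhood meets a fixed ball in volume at most $C\delta^\nu$. Here $C$ depends only on $n$, the radius of the ball, and the degrees of the defining polynomials. A semialgebraic set has the same dimension as its Zariski closure (Bochnak et al. 1998, §2.8), so the bound also applies to any fixed semialgebraic set.

**Lemma 2.** *(a) For nonzero $R\in\mathcal P$, we have $\mu_R(\epsilon)\le C(\epsilon/\|R\|)^{1/p}$.*

*(b) If $\Sigma\subset\mathcal P$ is a semialgebraic cone of codimension at least $\nu$, then $\mathbb P[\operatorname{dist}(P,\Sigma)\le t]\le Ct^{\nu/p}$.*

*Proof.* Part (a) is classical; see Carbery and Wright (2001).

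For (b), let $\mathcal Z(R)$ be the union of the zero sets of those derivatives $\partial^\alpha R$, including $R$ itself, that are not identically zero. It has dimension at most $d-1$. We claim that if $\frac12\le\|R\|\le2$ and $u\in\mathbb B$, then
$$|R(u)|\ge c\,\min\{1,\operatorname{dist}(u,\mathcal Z(R))\}^p .\tag{2}$$
By equivalence of norms, some $\alpha$ with $|\alpha|\le p$ satisfies $|\partial^\alpha R|\ge c$ on $B(u,c)$. If a function $\varphi$ has no zero on $B(u,\rho)$ and $|\partial_i\varphi|\ge b$ there, then $|\varphi|\ge bh$ on $B(u,\rho-h)$. Start from any $\rho<\min\{c,\operatorname{dist}(u,\mathcal Z(R))\}$ and apply this $|\alpha|$ times with $h=\rho/p$. This proves (2).

Now let $t$ be small and $\operatorname{dist}(P,\Sigma)\le t$. Then some $R\in\Sigma$ with $\frac12\le\|R\|\le 2$ has $|R(U_i)|\le Ct$ for all $i<q$. By (2), the point $(U_1,\dots,U_{q-1})$ is within $Ct^{1/p}$ of
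$$\bigcup_{R\in\Sigma,\ \|R\|=1}\mathcal Z(R)^{q-1}\ \subset\ \mathbb R^{d(q-1)} .$$
This set is semialgebraic, of dimension at most $(q-1-\nu)+(q-1)(d-1)$. Its codimension is at least $\nu$, and the tube bound applies. ∎

Lemmas 1 and 2(a) give
$$F(\epsilon)\le C\epsilon^{m/p},\tag{3}$$
which is sharp for $p=1$. For $p\ge2$ we show that $P$ rarely has large sublevel sets. The use of a change of variables with Bézout's theorem is borrowed from the literature on sublevel sets; see Gressman (2011).

**Lemma 3.** *Let $p\ge2$ and $0<\epsilon\le1$.*

*(a) If $0<\theta<\chi/p$, then $\mathbb E[\mu_P(\epsilon)^\theta]\le C\epsilon^\theta$.*

*(b) If $p=2$ and $0<\theta<d(d+1)/2$, then $\mathbb E[\mu_P(\epsilon)^\theta]\le C(\epsilon\log(2/\epsilon))^\theta$.*

*Proof.* On a coordinate line, any $R\in\mathcal P$ has at most $p$ monotone pieces. Therefore
$$\int_{\mathbb B\cap\{|R|\le\epsilon\}}|\nabla R|\le C\epsilon .\tag{4}$$

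(a) Let $\Sigma_1$ be the cone of polynomials that vanish together with their gradient at some point of $\mathbb B$. Let $\Sigma_2$ be the cone for which, in addition, the Hessian at that point has rank at most one. At a fixed point these conditions have codimensions $1+d$ and $1+d+\binom d2$. Letting the point vary, $\Sigma_1$ and $\Sigma_2$ have codimensions at least $1$ and $\chi$.

Put $\delta_i=\operatorname{dist}(P,\Sigma_i)\le1$, and let $h_2(u)$ be the second largest singular value of $\nabla^2P(u)$. Subtracting the appropriate Taylor terms at $u$ moves $P$ into $\Sigma_i$. Hence, for some $c_1>0$ and everywhere on $\mathbb B$,
$$|P|+|\nabla P|\ge2c_1\delta_1,\qquad |P|+|\nabla P|+h_2\ge3c_1\delta_2 .$$
We claim that
$$\mu_P(\epsilon)\le C\epsilon\,\delta_2^{-1}\log(2/\delta_1).\tag{5}$$

We may assume $\epsilon\le c_1\delta_2$. By (4), the part of $\{|P|\le\epsilon\}$ on which $|\nabla P|\ge c_1\delta_2$ has volume at most $C\epsilon/\delta_2$. On the remainder $E$ we have $h_2\ge c_1\delta_2$. Applying (4) to each $\partial_iP$ shows that $E\cap\{|\nabla P|\le\epsilon\}$ also has volume at most $C\epsilon/\delta_2$.

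On the rest of $E$ we have $|\nabla P|\ge c_1\delta_1$. It is therefore covered by $C\log(2/\delta_1)$ sets of the form $E_t=E\cap\{t<|\nabla P|\le2t\}$.

At a point of $E_t$, there is a unit vector $w\perp\nabla P$ with $|\nabla^2P\,w|\ge h_2$. So $|\nabla P\wedge\nabla\partial_iP|\ge ct\delta_2$ for some $i$. Consequently one of the Jacobians
$$J_{iab}=\frac{\partial(P,\partial_iP)}{\partial(u_a,u_b)}$$
has absolute value at least $ct\delta_2$ there. On a coordinate plane, Bézout's theorem shows that $(P,\partial_iP)$ takes each value at no more than $p^2$ points with nonzero Jacobian. Its values on $E_t$ lie in a rectangle of area $8\epsilon t$. The area formula and Fubini's theorem give $\int_{E_t}|J_{iab}|\le C\epsilon t$. Thus $|E_t|\le C\epsilon/\delta_2$, which proves (5).

By Lemma 2(b), $\delta_2^{-1}$ has moments of every order below $\chi/p$, and $\log(2/\delta_1)$ has all moments. Hölder's inequality gives (a).

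(b) Suppose first that the Hessian is smaller than a suitable constant. Then $\|P\|=1$ and $P(U_1)=0$ force $|\nabla P|\ge c$ on $\mathbb B$, so $\mu_P(\epsilon)\le C\epsilon$ by (4). Set $\tau=1$ in this case.

Otherwise, in rotated coordinates $u=(u_1,u')$,
$$P(u)=a\big[(u_1-b)^2+R(u')\big],\qquad |a|\ge c .$$
Set $\tau^2=\sup_{|u'|\le1}|R(u')|\le C$. For fixed $u'$, the set of $u_1$ with $|P|\le\epsilon$ has length at most $C\min\{\sqrt\epsilon,\ \epsilon/\sqrt{|R(u')|}\}$. By Lemma 2(a) in dimension $d-1$, the set $\{|u'|\le1:|R|\le t\}$ has volume at most $C\sqrt t/\tau$. Summing over dyadic $t\ge\epsilon$ gives
$$\mu_P(\epsilon)\le C\epsilon\log(2/\epsilon)/\tau .$$
All of $U_1,\dots,U_{q-1}$ lie within $\tau$ of the hyperplane $u_1=b$. Apply (3) to linear polynomials and these $q-1$ points. It gives $\mathbb P[\tau\le t]\le Ct^{q-1-d}$, and $q-1-d=d(d+1)/2$. So $\mathbb E[\tau^{-\theta}]<\infty$. ∎

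*Proof of Theorem 3.* It suffices to consider small $\epsilon$. For $p=1$, parts (a) and (b) follow from (3). For $p\ge2$, part (a) follows from Lemmas 1 and 3(a). For (b), Lemma 2(a) gives $\mu_P(\epsilon)^m\le C\epsilon^{(m-\theta')/p}\mu_P(\epsilon)^{\theta'}$. Apply Lemmas 1 and 3, and let $\theta'\uparrow\min(m,m_0)$.

For (c), note that $\nabla P(U_1)\ne0$ almost surely. This is clear for $p=1$ and follows from $\delta_1>0$ otherwise. Hence $\liminf_{\epsilon\to0}\mu_P(\epsilon)/\epsilon>0$, and Lemma 1 with Fatou's lemma gives $F(\epsilon)\ge c\epsilon^m$.

Finally, suppose $U_1,\dots,U_d\in\frac12\mathbb B$, and let $\{\ell=0\}$ be the hyperplane through them. The other points all lie within $c\epsilon^{1/p}$ of it with probability at least $c\epsilon^{(k-d)/p}$. Testing $\sigma$ with $\ell^p/\|\ell^p\|$ gives the second lower bound. ∎

### A.2 General bounds on the evaluated set

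The results of this subsection do not depend on the acceptance rule. We repeatedly use the following fact:
$$\text{the interior of }B_t\text{ contains fewer than }k\text{ points of }\mathcal S_{t-1}.\tag{6}$$

**Lemma 4.** *(a) There is a constant $C_1$ such that w.o.p. $|\mathcal S_T|\le C_1r_T^{-d}$.*

*(b) For Borel $E\subset\mathcal X^j$, the expected number of $j$-tuples of distinct points of $\mathcal S_T$ that lie in $E$ is at most $C_jr_T^{-dj}|E|$.*

*(c) For every $\delta>0$, w.o.p. $\sup_x\Delta_T(x)\le(1+\delta)r_T$.*

*Proof.* Write $r=r_T$. For $t\le T$, the ball $B_t$ has radius $\rho\in(r,\sqrt d\,]$. The convex set $B_t\cap\mathcal X$ contains a ball of radius $2c_0\rho$, where $c_0$ depends only on $d$. Contracting toward any $y\in B_t\cap\mathcal X$ shows that $B_t\cap\mathcal X\cap B(y,r)$ contains a ball of radius $c_0r$.

Tile space by cubes of diameter $c_0r/2$. Call a refinement *productive* if it lands in a tile holding fewer than $k$ earlier points. Each tile receives at most $k$ productive refinements. By (6), a refinement is productive whenever it lands in a tile contained in the interior of $B_t\cap\mathcal X$.

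(a) Such tiles fill a fixed fraction of $B_t\cap\mathcal X$, so each refinement is productive with conditional probability at least $c$. At most $Cr^{-d}$ refinements can be productive. Chernoff's bound gives (a).

(b) Let $\psi_t$ be the conditional density of $Z_t$, taken to be zero if there is no refinement. If $\psi_t(y)>0$, some tile inside $B(y,r)$ lies in the interior of $B_t\cap\mathcal X$. By Assumption 3, $\psi_t(y)$ is at most $Cr^{-d}$ times the conditional probability that $Z_t$ is productive and lies in $B(y,r)$. At most $C$ refinements can have both properties. Therefore
$$\mathbb E\Big[\sum_{t_0<t\le T}\psi_t(y)\,\Big|\,\mathcal F_{t_0}\Big]\le Cr^{-d}\qquad\text{for all }y\text{ and }t_0 .$$
The bound persists if we treat the initial points as draws of density one at times $1-k,\dots,0$. Use it to integrate out the points of a tuple from the latest to the earliest, and sum over the $j!$ possible orders.

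(c) Let $\delta<1/4$ and fix $z\in\mathcal X$. During the last $cT$ steps we have $r_t\le(1+\delta)r$. Suppose that $\Delta_{t-1}(z)>(1+2\delta)r$ at such a step.

With conditional probability at least $cr^d$, we have $W_t=Y_t\in B(z,\delta r)$. This triggers a refinement whose ball contains $B(z,\Delta_{t-1}(z)/2)$ and has radius at most $2\Delta_{t-1}(z)$. With further probability at least $c$, the new point lands in $B(z,\Delta_{t-1}(z)/2)$.

Any $k$ such successes halve $\Delta(z)$, so at most $C\log T$ of them can occur. Since $Tr^d\ge cT^{1-\beta d}$, w.o.p. $\Delta_T(z)\le(1+2\delta)r$. A union bound over a $\delta r$-net gives (c) with $3\delta$ in place of $\delta$. ∎

**From now on $r=r_{2T}$.** Since $r_T/r\to2^\beta<\sqrt2$, Lemma 4(c) shows that w.o.p.
$$\sup_x\Delta_T(x)<3r/2 .\tag{7}$$

Partition $\mathcal X$ into congruent cubic *cells* of diameter between $r/2$ and $r$. For a cell $D$, let $D^+$ be the concentric ball of radius $2r$. Let $\sigma_D$ be the minimum of $\sigma$ over $k$-tuples of distinct points of $\mathcal S_{2T}\cap D^+$, after rescaling $D^+$ to $\mathbb B$. Set $\sigma_D=\infty$ if there is no such tuple. By (1), the variables $e_D=Cr^s/\sigma_D$ satisfy, on the event (7),
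$$|\widehat{\mathcal L}_t(x)-\mathcal L(x)|\le e_D\qquad\text{for }x\in D,\ T\le t\le2T .\tag{8}$$

**Lemma 5.** *(a) For $h>0$, we have $\mathbb P[e_D\ge h]\le CF(Cr^s/h)$.*

*(b) For each $n$ there is a $J$ such that, for all $h>0$,*
$$\mathbb P\big[\#\{D:e_D\ge h\}>J\big]\le C_n\big(r^{-d}F(Cr^s/h)\big)^n .$$

*(c) For every $\delta>0$, w.o.p. every $D^+$ contains at most $T^\delta$ points of $\mathcal S_{2T}$.*

*Proof.* The $k$-tuples in $D^+$ with rescaled $\sigma\le\epsilon$ form a set of volume $|D^+|^kF(\epsilon)$. So (a) follows from Lemma 4(b) with $j=k$.

If $J$ is large, any $J$ cells include $n$ whose balls $D^+$ are disjoint. Lemma 4(b) with $j=nk$ and a union bound give (b).

Lemma 4(b) also bounds every factorial moment of $|\mathcal S_{2T}\cap D^+|$ by a constant, which gives (c). ∎

### A.3 Application to the Monte Carlo error

Set $\bar e=r^d\sum_D\min(1,e_D)$. Lemma 5(a), Theorem 3(b) and Jensen's inequality give
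$$\mathbb E[\bar e^{\,j}]\le C_\theta\, r^{s\theta}\qquad\text{for }j\in\{1,2\},\ \theta<\min(j,\kappa).\tag{9}$$
We use the Poisson equation, as is usual for adaptive MCMC (Andrieu and Moulines 2006).

**Lemma 6.** *Let $|f|\le1$ and $\delta>0$. Then w.o.p., either $\max_{T\le t\le2T}\|\widehat{\mathcal L}_t-\mathcal L\|_\infty>\delta\log T$, or*
$$\max_{T\le n\le2T}\Big|\sum_{t=T}^n\big(f(X_t)-\pi(f)\big)\Big|\le T^{1/2+\delta}+T^{1+4\delta}\,\bar e .$$

*Proof.* Let $K$ and $\hat K_t$ be the Metropolis kernels for $\mathcal L$ and $\widehat{\mathcal L}_t$. By Assumption 1, $K$ satisfies Doeblin's condition. Hence there is a function $\varphi$ with $\|\varphi\|_\infty\le C$ and $\varphi-K\varphi=f-\pi(f)$. We can write $f(X_t)-\pi(f)$ as
$$[\varphi(X_t)-\varphi(X_{t+1})]+[\varphi(X_{t+1})-\hat K_t\varphi(X_t)]+(\hat K_t-K)\varphi(X_t).$$
The first term telescopes and the second is a bounded martingale difference. By Azuma's inequality, they contribute at most $T^{1/2+\delta}$ w.o.p.

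The function $\min(1,e^z)$ is $1$-Lipschitz and takes values in $[0,1]$. By (8), the third term is at most $C(\min(1,e_D)+\bar e)$ in absolute value when $X_t\in D$. It remains to bound the time spent in each cell.

W.o.p. each cell receives at most $CTr^d$ proposals. While the surrogate error is at most $\delta\log T$, each step accepts with conditional probability at least $cT^{-2\delta}$. So w.o.p. there is no run of $T^{3\delta}$ rejections among such steps. Unless the first alternative holds, the chain therefore spends at most $CT^{1+3\delta}r^d$ steps in each cell. The third terms then sum to at most $CT^{1+3\delta}\bar e$. ∎

### A.4 Creating spikes

Assume throughout this subsection that $\mathcal L\notin\mathcal P$. Call $\mathcal C=B(0,1/50)$ the *core*. We first construct a pattern of $k$ points that produces a large positive error.

**Lemma 7.** *There are balls $\mathcal U\subset\mathcal X$ and $B_*\subset\mathcal C$, and a constant $c_*>0$, with the following property for all small $\epsilon$. There are sets $E_1,\dots,E_{q-1}\subset\mathcal C$ of volume at least $c$. Given $u_i\in E_i$ for $i<q$, there are sets $E_q,\dots,E_k\subset\mathcal C$ of volume at least $c\epsilon$. If $B(z,2r)\subset\mathcal U$ and $u_i\in E_i$ for all $i$, then the least squares fit at the points $z+ru_i$ exceeds $\mathcal L$ by at least $c_*r^s/\epsilon$ on $z+rB_*$.*

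*Proof.* Choose an interior point $x_0$ at which the homogeneous Taylor term $\phi$ of degree $s$ is nonzero. Since $d\ge2$, some linear form $\ell$ does not divide $\phi$. Let $P_0=\prod_{j=1}^p(\ell-t_j)$, where the $p$ hyperplanes $\{\ell=t_j\}$ are distinct and meet the interior of $\mathcal C$. Let $Z$ be the zero set of $P_0$ in that interior. Fix a complement $\mathcal P'$ of $\mathbb RP_0$ in $\mathcal P$.

A member of $\mathcal P\oplus\mathbb R\phi$ that vanishes on $Z$ is divisible by $P_0$. Its degree $s$ part is then divisible by $\ell$, and so is zero. It follows that $\mathcal P'\oplus\mathbb R\phi$ restricts injectively to $Z$. We can therefore choose $\mathbf w\in Z^k$ whose first $q-1$ points are unisolvent for $\mathcal P'$ and whose first $q$ points are unisolvent for $\mathcal P'\oplus\mathbb R\phi$.

Let $\Pi$ be the orthogonal projection in $\mathbb R^k$ with kernel $\{R(\mathbf w):R\in\mathcal P'\}$. Then $b=\Pi\phi(\mathbf w)\ne0$. Let $b'$ be $b$ with its first $q-1$ entries replaced by zero. We have $b'\ne0$, since $b$ is orthogonal to vectors $R(\mathbf w)$ whose first $q-1$ entries are arbitrary. Also
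$$\langle\Pi b',\phi(\mathbf w)\rangle=\langle b',b\rangle=|b'|^2>0 .$$
So the problem of fitting $\phi(\mathbf w)$ by $\alpha b'+R(\mathbf w)$, with $\alpha\in\mathbb R$ and $R\in\mathcal P'$, has full rank. Its least squares solution has $\alpha=|b'|^2/|\Pi b'|^2\ge1$.

Take $0<\eta'\ll\eta\ll1$, and put $E_i=B(w_i,\eta')$ for $i<q$. Let $P_{\mathbf u}\in P_0+\mathcal P'$ vanish at $u_1,\dots,u_{q-1}$. It tends to $P_0$ as $\eta'\to0$. For $i\ge q$, put
$$E_i=\{u\in B(w_i,\eta):\ |P_{\mathbf u}(u)/\epsilon-b_i|\le\eta\}.$$
Since $P_0(w_i)=0$ and $\nabla P_0(w_i)\ne0$, these sets have volume at least $c\epsilon$ for small $\eta'$ and $\epsilon$.

Subtract from $\mathcal L$ its degree $p$ Taylor polynomial at $z$, rescale, and divide by $r^s$. If $\eta$ and the ball $\mathcal U$ around $x_0$ are small, the resulting data are close to $\phi(\mathbf w)$. Moreover, $\mathbf u$ is close to $\mathbf w$ and $P_{\mathbf u}(\mathbf u)/\epsilon$ is close to $b'$, uniformly in $\epsilon$. By continuity of full rank least squares, the fit is
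$$(\alpha/\epsilon)P_{\mathbf u}+R,\qquad\text{with }\alpha\ge1/2\text{ and }\|R\|\le C .$$
Take $B_*$ to be a ball in $\mathcal C$ on which $P_0>0$, and decrease $\eta'$ so that $P_{\mathbf u}\ge c$ there. ∎

Now fix
$$\epsilon=\min\Big\{r^{d/m},\ \frac{c_*r^s}{8\log T}\Big\},\qquad H=\frac{c_*r^s}{\epsilon}\ge8\log T,\qquad \lambda=r^{-d}\epsilon^m\asymp\min\Big\{1,\frac{r^{ms-d}}{\log^mT}\Big\}.\tag{10}$$
Choose a deterministic family of $n_T\asymp r^{-d}$ *sites* $z$ whose balls $B(z,2r)$ are disjoint and lie in $\mathcal U$. Choose an integer $M$ so large that $T_0=\lfloor T/M\rfloor$ satisfies $C_1r_{T_0}^{-d}\le n_T/2$ for large $T$. The next lemma shows that no admissible refinement rule can avoid the pattern.

**Lemma 8.** *For large $T$ there is an event $A_T\in\mathcal F_{2T}$ with the following properties.*

*(a) If $|\mathcal S_{T_0}|\le C_1r_{T_0}^{-d}$, then $\mathbb P[A_T\mid\mathcal F_{T_0}]\ge c\lambda$.*

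*(b) If $A_T$ and (7) hold, then for some site $z$ we have $\widehat{\mathcal L}_t\ge\mathcal L+H$ on $z+rB_*$ for all $T\le t\le2T$.*

*Proof.* We describe each site in coordinates with $z=0$ and $r=1$. Fix a finite family of balls of radius $0.1$, called *bins*, in the open shell $\{3/2<|u|<2\}$. Choose them so that every ball of radius $0.24$ in the closed shell has a bin in its interior.

A site is *alive* at time $T_0$ if $B(0,2)$ contains no evaluated point. Under the hypothesis of (a), at least $n_T/2$ sites are alive. Suppose a refinement at a time $t\in(T_0,2T]$ lands in $B(0,2)$ at a living site. The site stays alive if and only if the relevant requirement is met:

1. If $B_t$ misses $B(0,3/2)$, nothing is required.
2. If $\mathcal C$ lies in the interior of $B_t$, then by (6) it holds $i-1<k$ points. We require $Z_t\in E_i$, where the $u_j$ of Lemma 7 are the earlier core points in order of arrival.
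3. Otherwise, we require $Z_t$ to fall in the first bin that lies in the interior of $B_t$.

We check that such a bin exists in case 3. The center $x$ and radius $\rho>1$ of $B_t$ satisfy $|x|-\rho\le3/2$ and $|x|+\rho\ge2\rho-1/50>1.98$. So the radial diameter of $B_t$ contains the segment between distances $1.5$ and $1.98$ from the origin. The ball with this segment as diameter has radius $0.24$ and lies in both $B_t$ and the closed shell.

Let $A_T$ be the event that some site is alive at time $2T$.

(b) At a living site, the only evaluated points in $B(0,3/2)$ are those placed in case 2. By (7), all $k$ of them are present at time $T$. They remain the $k$ nearest neighbors of every point of the core until time $2T$, and Lemma 7 applies.

(a) At each site, case 2 arises at most once for each $i$. By (6), case 3 arises at most $J_0$ times, where $J_0$ is $k$ times the number of bins.

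Condition on the history before $Z_t$ and on $Z_t\in B(0,2)$. By Assumption 3, a required set $E$ then has probability at least $a_-|E|/(a_+|B(0,2)|)$. For a constant $c_2\in(0,1)$, this is at least $c_2\epsilon$ for $E_q,\dots,E_k$ and at least $c_2$ for the other required sets.

We now use a splitting construction in the style of Nummelin (1978). Give each site $m$ coins with head probability $c_2\epsilon$ and $J_0+q-1$ coins with head probability $c_2$, all independent. To draw $Z_t$, first decide which ball $B(z,2r)$, if any, receives it. If a requirement applies, read an unused coin of the matching type at that site. On heads, draw $Z_t$ from its conditional law on the required set. On tails, draw it from the residual law.

Unread coins are independent of the history, so this construction preserves the law of the algorithm. A site that is alive at $T_0$ and has only heads survives. Hence
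$$\mathbb P[A_T\mid\mathcal F_{T_0}]\ge1-(1-c\epsilon^m)^{n_T/2}\ge c\lambda .\qquad∎$$

Let $G$ be the union of the cells with $e_D\ge H/2$, and let $N_T$ be their number.

**Lemma 9.** *Fix $J$. Then w.o.p., if $A_T$ holds and $N_T\le J$, the chain spends $(1-o(1))T$ of the steps in $(T,2T]$ in $G$.*

*Proof.* Divide $(T,2T]$ into blocks of length $L=\lceil r^{-d}\sqrt{\log T}\,\rceil$, discarding the remainder. There are $T^{1-\beta d-o(1)}$ blocks. Fix a site $z$ and a deterministic union $G'$ of at most $J$ cells. Call a block *regular* if:

- it contains a proposal in $z+rB_*$;
- $\sum\xi_t\mathbf 1\{Y_t\in G'\}\le\log T$ over the block;
- $\max\xi_t\le\log T$ over the block.

Given the past, these conditions fail with probabilities at most $e^{-c\sqrt{\log T}}$, $CJ/\sqrt{\log T}$ and $L/T$, respectively. So w.o.p. the fraction of irregular blocks is $o(1)$. There are polynomially many pairs $(z,G')$, so this holds for all of them at once. We apply it with $G'=G$ and the site given by Lemma 8(b).

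By Lemma 5(c), only an $o(1)$ fraction of blocks contain a refinement in $D^+$ for some $D\subset G$. During every other block, (7) shows that the surrogate on $G$ does not change.

Consider two consecutive regular blocks without such a refinement. At some step $u$ of the first, $Y_u\in z+rB_*$. This proposal is accepted unless the current state has a higher surrogate value. In either case $\widehat{\mathcal L}_{u-1}(X_u)\ge\min\mathcal L+H$, so $X_u\in G$ by (8).

Suppose the chain next leaves $G$ at a step $v$ within the two blocks. The intervening moves lower the surrogate value by at most $2\log T$, and step $v$ lowers it by at most $\log T$. For large $T$,
$$\widehat{\mathcal L}_{v-1}(X_v)\ge\min\mathcal L+H-3\log T>\max\mathcal L+H/2 .$$
By (8) this forces $X_v\in G$, a contradiction. So the chain is in $G$ throughout the second block. ∎

### A.5 Final estimates

*Proof of Theorem 1(a).* The condition $k\ge k_*$ means that either $m>d/s$ or $m=d/s\ge2$. By Lemma 5(a),
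$$\mathbb P\big[\max_De_D>\delta\log T\big]\le Cr^{-d}F\big(Cr^s/(\delta\log T)\big).\tag{11}$$
If $m>d/s$, then $\kappa>d/s$, and (11) is polynomially small by Theorem 3(b). If $m=d/s\ge2$, it is $O(\log^{-2}T)$ by Theorem 3(a). In both cases it is summable along $T=2^j$.

Fix $\theta<\min(1,\kappa)$. By (9) and Markov's inequality, almost surely $\bar e\le T^\delta r^{s\theta}$ for all large dyadic $T$. Lemma 6 then bounds every partial sum over such a block by $T^{1/2+\delta}+CT^{1-\beta s\theta+5\delta}$. Sum over the blocks, and take $\delta$ small and $\theta$ close to $\min(1,\kappa)$. ∎

*Proof of Theorem 1(c).* For large $T$, the event (7) places $\mathcal L(x)$ inside the clipping interval for all $x$ and all $t\ge T$. The clipped error on $D$ is then at most $\min(2,e_D)$ for $T\le t\le 2T$. So Lemma 6 remains valid, and its first alternative does not occur. The preceding proof applies without (11). ∎

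*Proof of Theorem 1(b).* Here either $m<d/s$ or $m=d/s=1$. Theorem 3(a) and Lemma 5(a) give
$$\mathbb E[N_T]\le Cr^{-d}F(C\epsilon)\le C\lambda .\tag{12}$$
Take $T_j=(2M)^j$, so that $T_j/M=2T_{j-1}$. Let $\lambda_j$ be the corresponding value in (10), and put $\Lambda_n=\sum_{j\le n}\lambda_j$. In the first case $\lambda_j\asymp1$, and in the second $\lambda_j\asymp1/j$. So $\Lambda_n\to\infty$.

By Lemmas 4(a) and 8(a), almost surely $\mathbb P[A_{T_j}\mid\mathcal F_{2T_{j-1}}]\ge c\lambda_j$ for all large $j$. Lévy's extension of the Borel–Cantelli lemma (Williams 1991, §12.15) states that the number of adapted events that occur is asymptotic to the sum of their conditional probabilities whenever that sum diverges. Together with Fatou's lemma applied to (12), it gives almost surely
$$\liminf_n\Lambda_n^{-1}\sum_{j\le n}\mathbf 1_{A_{T_j}}>0,\qquad\liminf_n\Lambda_n^{-1}\sum_{j\le n}N_{T_j}<\infty .$$
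Hence $N_{T_j}$ cannot tend to infinity along the indices at which $A_{T_j}$ occurs. So there is a finite random $J$ such that $A_{T_j}\cap\{N_{T_j}\le J\}$ occurs infinitely often.

Almost surely, for every integer $J$, the conclusion of Lemma 9 holds for all large $T$. Along a subsequence, $\hat\pi_{2T_j}$ therefore gives mass at least $1/2-o(1)$ to at most $J$ cells of vanishing diameter. Pass to a further subsequence along which both the measures and the centers of these cells converge. The limit gives mass at least $1/2$ to a set of at most $J$ points. ∎

*Proof of Theorem 2.* Now $r^s\asymp T^{-1/2}$.

For the upper bound, combine Lemma 6, (9), (11) and Theorem 3(b), using the trivial bound on exceptional events. Uniformly in $f$, a partial sum over $[T,2T]$ has second moment at most
$$T^{2+o(1)}\Big(T^{-1}+T^{-\min(2,\kappa)/2}+T^{-(\kappa-d/s)_+/2}\Big)=T^{2-\zeta(\kappa)+o(1)} .$$
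Minkowski's inequality over dyadic blocks gives the upper bound.

For the lower bound, take any finite partition of $\mathcal X$ and let $f$ have independent random signs on its parts. Averaging over the signs gives
$$\mathcal E(n)\ge\mathbb E\sum_D\big(\hat\pi_n(D)-\pi(D)\big)^2 .\tag{13}$$
The sum is at least $1/n-2\max_D\pi(D)$. Refining the partition shows that $\mathcal E(n)\ge1/n$.

Next, $\mathbb P[A_T]\ge c\lambda$ by Lemmas 4(a) and 8(a). There is a fixed $J$ such that $\mathbb P[N_T>J]$ is at most half of this lower bound for large $T$. If $m\le d/s$, this follows from (12), which holds throughout that range. If $m>d/s$, then $r^{-d}F(C\epsilon)\le T^{-c}$ while $\lambda\ge T^{-C}$, and it follows from Lemma 5(b).

Let $n\in\{2T,2T+1\}$. By Lemma 9, with probability at least $c\lambda$ the set $G$ consists of at most $J$ cells and $\hat\pi_n(G)-\pi(G)\ge1/3$. Apply (13) to the partition into cells. The Cauchy–Schwarz inequality gives $\mathcal E(n)\ge c\lambda/J$. By (10), $\lambda=T^{-(m-d/s)_+/2-o(1)}$, which proves the lower bound.

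Finally, $\kappa=m$ if $p=1$ or $m\le m_0$. If $\kappa\ge2+d/s$, then $\zeta(\kappa)=\zeta(m)=1$. The remaining case has $p=2$ and $m>m_0$, and there $\kappa\ge d(d+1)/2\ge2+d/3$. ∎
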